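# Node Upgrade Problems in Networks with an Excluded Subdivision

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be made faster by upgrading some of its nodes, where each upgrade shortens the delays of the incident links. In the problem of Krumke, Noltemeier, Marathe and Ravi, one seeks the fewest upgrades after which the links of delay at most δ connect the network. They solved it exactly on graphs of bounded treewidth and approximated it within O(log Δ) on graphs of maximum degree Δ. Both classes exclude a subdivision of some complete graph K_t, so one may ask whether this property alone gives a guarantee of O(log t).

We show that it does not, and we determine the correct dependence on t up to logarithmic factors. Unless NP ⊆ BPP, for every sufficiently large fixed t the problem cannot be approximated within c√(t/log t) on bipartite networks without a K_t subdivision, where c > 0 is an absolute constant. Conversely, for unit upgrading costs we give a randomized algorithm with expected performance guarantee O(√t log t) on all networks without a K_t subdivision. Its running time is polynomial for each fixed t. Both results also hold for Dominating Set and Connected Dominating Set. For Dominating Set, the best earlier bounds known to us are Ω(log t) and O(t²).

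## 1 Introduction

Krumke, Noltemeier, Marathe and Ravi [16] studied how to select nodes for upgrading so that a network acquires a spanning tree of fast links. On general n-node networks the best possible performance guarantee is of order log n. They found two restrictions under which one can do better. Bounded treewidth makes the problem polynomially solvable, and maximum degree Δ allows a guarantee of 4(2 + ln Δ) for unit costs.

In this paper we ask how far these two results extend. A graph whose maximum degree or treewidth is at most t − 2 contains no subdivision of K_t. Conversely, Grohe and Marx [13] showed that a graph without such a subdivision is glued together from pieces that have almost bounded degree or exclude a minor. Domination has a guarantee logarithmic in the degree on pieces of the first kind, and an approximation scheme on pieces of the second kind. This suggests that O(log t) should be attainable on the whole class.

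We prove that gluing makes the dependence on t exponentially worse: for unit costs, and unless NP ⊆ BPP, the best guarantee is t^{1/2+o(1)}. Apart from one root node, the hard networks use only the two kinds of graphs treated in [16]. They consist of modules of bounded treewidth, attached along cliques of a graph of bounded degree.

Section 2 states the problems and results. Section 3 gives a rounding algorithm for instances in which every node lies behind a small cut. Section 4 extends it to all networks with an excluded subdivision. Section 5 proves the lower bound and can be read independently of Sections 3 and 4.

## 2 Our Contributions

### 2.1 Problem Formulation

Fix 0 < x < 1 and δ > 0. Every edge e of a connected graph G = (V, E) has a delay d(e). If i endpoints of e are upgraded, its delay becomes xⁱd(e).

**Definition 2.1** The unit cost upgrading Bottleneck Spanning Tree Problem (UBSTP) asks for a smallest node set whose upgrade makes the edges of delay at most δ a connected spanning subgraph of G.

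We assume that upgrading all nodes is feasible. Let 𝒢_t be the class of graphs containing no subdivision of K_t. For A ⊆ V, let N(A) be the set of nodes outside A with a neighbor in A, and let N[A] = A ∪ N(A). For node weights y, write y(A) = Σ_{v∈A} y_v.

A randomized algorithm has *performance guarantee* β if it always returns a feasible solution and the expected size of that solution is at most β · OPT.

### 2.2 Summary of Results

Our main result is a lower bound.

**Theorem 2.2** There is an absolute constant c > 0 such that the following holds for every sufficiently large fixed t. Unless NP ⊆ BPP, no randomized polynomial time algorithm for UBSTP on the bipartite graphs in 𝒢_t has performance guarantee c√(t/log t). The same is true for Dominating Set and Connected Dominating Set.

The exponent 1/2 is optimal.

**Theorem 2.3** For every fixed t ≥ 3, the problems UBSTP, Dominating Set and Connected Dominating Set on 𝒢_t have randomized polynomial time algorithms with performance guarantee O(√t log t). The hidden constant is absolute.

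| Problem and class | Hardness result | Approximation result |
|---|---|---|
| Dominating Set on 𝒢_t, earlier work | ln t − O(ln ln t) [7, 25] | O(t²) [1, 9] |
| UBSTP and (Connected) Dominating Set on 𝒢_t, this paper | Ω(√(t/log t)) | O(√t log t) |

*Table 1: Bounds for fixed t. The hardness results hold unless NP ⊆ BPP.*

The two bounds differ by a factor O(log^{3/2} t). In both theorems the exponent of the running time may depend on t, and in our algorithm it is large. The lower bound carries over to arbitrary upgrading costs. The upper bound is proved for unit costs only.

### 2.3 Related Work

UBSTP was introduced in [16]; see also [17]. Graphs in 𝒢_t have average degree O(t²) [2, 15]. The algorithms of Bansal and Umboh [1] and Dvořák [9] for graphs of bounded arboricity therefore approximate Dominating Set on 𝒢_t within O(t²). Bansal and Umboh also prove hardness linear in the arboricity, but a bound on arboricity excludes no subdivision. To our knowledge, the best previous lower bound for 𝒢_t is the one inherited from bounded degree [7, 25]. Linear kernels for domination on 𝒢_t are given in [10].

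Our reduction starts from a theorem of S. O. Chan [4]. It lowers degrees by random sampling, as in [18, 19, 25], and ends with the rooted Set Cover network of [16].

Our algorithm rounds a relaxation of Sherali–Adams type [24]. Its main tool is a weighted container lemma, proved by the fingerprint method of Kleitman and Winston [14]. Section 4 combines splitting along small cuts, as in [6], with the exchange graph analysis of local search [3, 5, 22]. It also uses the principle that, in 𝒢_t, almost all nodes are cut off from a large clique minor by small separators [8, 13, 20]. We prove the quantitative form that we need.

## 3 An Approximation Algorithm for Locally Separable Instances

All three problems reduce to one covering problem.

**Definition 3.1** An instance of *Cluster Cover* consists of a graph G, pairwise disjoint nonempty connected node sets called *clusters*, and, for each cluster C, a set Ĉ with C ⊆ Ĉ ⊆ N[C]. A node set *serves* C if it meets Ĉ. A *solution* serves every cluster, and we seek one of minimum size.

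**Lemma 3.2** A guarantee of β for Cluster Cover on 𝒢_t yields a guarantee of 3β for each problem in Theorem 2.3.

**Proof:** Dominating Set is the case in which every node is a cluster and Ĉ = N[C]. In a connected graph, a dominating set Y can be made connected by adding at most 2(|Y| − 1) nodes.

For UBSTP we follow the appendix of [16]. The clusters are the components formed by the edges of delay at most δ. The set Ĉ consists of C and all nodes joined to C by an edge of delay at most δ/x. If there is one cluster, no upgrade is needed. Otherwise every feasible upgrading set serves every cluster, since it must make some edge leaving that cluster fast enough.

Conversely, upgrade a solution Y. Each component formed by the edges of delay at most δ now contains a node of Y. While there are several components, two further upgrades merge two of them. So at most 3|Y| upgrades suffice. □

The classes 𝒢_t grow with t, so we may assume that t is large. By [2, 15] there is an integer D with t² ≤ D = O(t²) such that every graph in 𝒢_t has average degree less than D. Put

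h = 2t², b = 5h + 1, ρ = 108²b³, λ = 200 ln²(2D), ℓ = √(λt).

Then λ ≤ ℓ ≤ t.

The *subinstance on A* consists of G[A] and the clusters with Ĉ ⊆ A. Let τ(A) be its optimum. The function τ is monotone, and it is superadditive on disjoint sets. Every Ĉ is connected, so τ(A) is the sum of the values of τ on the components of G[A].

Call A *small* if |N(A)| ≤ h and τ(A) ≤ h. Call a solution *locally optimal* if no smaller solution arises by removing at most ρ of its nodes and adding others. Testing smallness and finding a locally optimal solution both take polynomial time for fixed t.

**Lemma 3.3** If L is locally optimal and A is small, then |L ∩ A| ≤ 2h.

**Proof:** A set Ĉ that meets A either lies in A or meets N(A). Hence N(A), together with an optimal solution of the subinstance on A, serves every cluster that A serves. These at most 2h nodes could replace any 2h + 1 nodes of L ∩ A. □

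**Definition 3.4** An instance is *locally separable* if every node v lies in a set A_v with τ(A_v) ≤ h and |N(A_v)| < 2t.

We may replace A_v by the component of G[A_v] containing v. Thus the sets A_v can be found, if they exist, by enumerating their possible neighborhoods. Write S_v = N(A_v).

**Theorem 3.5** Locally separable instances of Cluster Cover on 𝒢_t admit a randomized algorithm with performance guarantee O(√t log t), running in polynomial time for fixed t.

### Overview

We compute consistent distributions on local solutions and buy all nodes whose marginal probability is at least 1/ℓ. This costs at most ℓ · OPT. We then sample about λ · OPT *centers* w and buy a local solution around each. The parts inside the sets A_w cost OPT in total. Each boundary S_w costs at most 2t/ℓ in expectation. Our choice of ℓ balances these costs.

The difficulty lies in the parts of the graph that are adjacent to no center. We show that such a part can usually reuse the boundary nodes bought for a nearby center. There are too many parts for a direct union bound, so we first group their neighborhoods into containers.

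### A Linear Program

For J ⊆ V with 1 ≤ |J| ≤ D, let R_J = ⋃_{v∈J} N[A_v]. A *pattern* for J is a solution of the subinstance on R_J with at most 3hD nodes. The linear program has a variable y_v for each node and a probability distribution μ_J on the patterns for each J. It minimizes y(V) subject to the following constraints.

1. For every cluster C, y(Ĉ) ≥ 1.
2. If Z has distribution μ_J and v ∈ R_J, then Pr[v ∈ Z] = y_v.
3. If Z has distribution μ_J and w ∈ J, then Z ∩ N[A_w] has distribution μ_{\{w\}}.

The program has polynomial size for fixed t. By Lemma 3.3, an optimal solution of the instance has at most 3h nodes in each N[A_v]. Its restrictions to the sets R_J therefore give a feasible point.

Fix an optimal point and let κ = y(V) ≤ OPT. We may assume that there is a cluster, so κ ≥ 1. Call v *tiny* if y_v < 1/(4D), and define

Y₀ = {v : y_v ≥ 1/ℓ},

U = {v : 1/(4D) ≤ y_v < 1/ℓ},

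X = Y₀ ∪ U ∪ ⋃_{w∈U} S_w.

Then |Y₀| ≤ ℓκ and |X| ≤ 8tDκ.

The components of G − X are called *blocks*. A block B is connected and avoids S_w for every w ∈ U. Consequently,

> if w ∈ U and N[B] meets A_w, then B ⊆ A_w.  (1)

Define a graph Γ on U by joining u and w when both u ∈ N[A_w] and w ∈ N[A_u]. Write Γ[w] for the closed neighborhood of w in Γ. By (1), the set N(B) ∩ U is a clique of Γ for every block B.

### A Sparsity Lemma

The next lemma uses a contraction argument familiar from kernelization; see, for example, [11].

**Lemma 3.6** Let R ⊆ V, and let ℬ be a family of disjoint connected subsets of V ∖ R, each with a neighbor in R. In polynomial time one can find sets Ω_r ⊆ R for r ∈ R, each of size at most D, and declare at most D|R|/2 members of ℬ *exceptional*, so that every other member B satisfies

|N(B) ∩ R| < t and N(B) ∩ R ⊆ Ω_r for some r.

**Proof:** Start with the edgeless graph H on R and process the members of ℬ in turn. If two nodes of N(B) ∩ R are not yet adjacent in H, join them and declare B exceptional.

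A subdivision of H is contained in G, so H ∈ 𝒢_t. Hence H has at most D|R|/2 edges and no clique of size t. Moreover, its nodes can be ordered so that each has fewer than D earlier neighbors. Let Ω_r consist of r and its earlier neighbors. If B is not exceptional, then N(B) ∩ R is a clique of H, and it lies in Ω_r for its last node r. □

Call a cluster C *stray* if C meets X or if the tiny nodes of Ĉ have total weight at least 1/2.

**Lemma 3.7** There are at most 16D²κ stray clusters.

**Proof:** At most |X| ≤ 8D²κ clusters meet X. To count the second kind, put each tiny node v into a set R independently with probability 4Dy_v. Then E|R| ≤ 4Dκ.

For a cluster of the second kind, |Ĉ ∩ R| has mean at least 2D and variance at most its mean. By Chebyshev's inequality, it is at least t with probability at least 1/2.

On the other hand, for any R, at most |R| clusters meet R. By Lemma 3.6, at most D|R|/2 of the others satisfy |Ĉ ∩ R| ≥ t. Thus at most D|R| clusters satisfy this inequality. Taking expectations shows that there are at most 8D²κ clusters of the second kind. □

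We also use the usual bound for the greedy algorithm.

> **(G)** Let a, σ ≥ 1. Suppose that at most aσ sets each have weight at least 1 under nonnegative node weights of total at most σ. Then the greedy algorithm hits them all with at most σ(2 + ln a) nodes.

Indeed, each step hits at least a 1/σ fraction of the remaining sets, so at most σ remain after ⌈σ ln a⌉ steps.

### A Container Lemma

**Lemma 3.8** Let J ⊆ U with |J| ≤ D. For Q ⊆ J, define

P(Q) = {w ∈ J : y(Q ∖ Γ[w]) ≤ 1/4}.

One can compute a family 𝒬 of subsets of J, called *containers*, such that every clique K ⊆ J of Γ with y(K) ≥ 1/2 lies in a container, and

Σ_{Q∈𝒬} exp(−λ · y(P(Q))/2) ≤ D⁻⁴.

**Proof:** We construct a container for each such clique K. Put T₀ = J. Given T_a, choose u_a ∈ K maximizing y(T_a ∖ Γ[u_a]), call this maximum g_a, and put T_{a+1} = T_a ∩ Γ[u_a]. Let m_a = y(T_a). Every T_a contains K, so

D ≥ m₀ ≥ m₁ ≥ … ≥ 1/2, where m_{a+1} = m_a − g_a.

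Call a pair (i, j) with i ≤ j *good* if m_j g_i ≤ m_i/8. Good pairs exist because g_a is eventually zero. Choose one with j minimum and, subject to this, i minimum. The container of K is

Q = {u ∈ T_j : y(T_i ∖ Γ[u]) ≤ g_i}.

It contains K by the definition of g_i. Counting nonadjacent pairs in two ways gives

Σ_{w∈T_i} y_w · y(Q ∖ Γ[w]) = Σ_{u∈Q} y_u · y(T_i ∖ Γ[u]) ≤ m_j g_i ≤ m_i/8.

By Markov's inequality, y(P(Q)) ≥ m_i/2.

Next we bound j. Let a < j. If i < j, then (a, j − 1) is not good and m_{j−1} ≤ m_i. If i = j, then (a, j) is not good. In both cases g_a/m_a > 1/(8m_i). Hence

1/2 ≤ m_j ≤ D · exp(−j/(8m_i)).

Since m_i ≥ 1/2, this gives j + 1 ≤ 10m_i ln(2D). Therefore

exp(−λ · y(P(Q))/2) ≤ exp(−λm_i/4) ≤ (2D)^{−5(j+1)}.

The container is determined by i and u₀, …, u_j. So at most (j + 1)D^{j+1} ≤ (2D)^{j+1} containers arise with a given j. The required sum is at most Σ_{j≥0} (2D)^{−4(j+1)} ≤ D⁻⁴. □

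### The Rounding Argument

Call a cluster *regular* if it is neither stray nor served by Y₀. A regular cluster C lies in a block and satisfies y(Ĉ ∩ U) ≥ 1/2. From now on we consider only blocks that contain a regular cluster. Each of them satisfies

> y(N(B) ∩ U) ≥ 1/2.  (2)

Apply Lemma 3.6 to these blocks with R = X. For r ∈ X, apply Lemma 3.8 to J_r = Ω_r ∩ U, obtaining containers 𝒬_r and sets P_r(Q). Assign each nonexceptional block B to one pair (r, Q) with Q ∈ 𝒬_r such that

N(B) ⊆ Ω_r and N(B) ∩ U ⊆ Q.

Fix an order on U. The algorithm appears in Figure 1.

---

**Round-Cover**

1. Buy Y₀. Serve the stray clusters greedily and buy the nodes chosen.
2. Greedily choose W₀ ⊆ U meeting N(B) for every exceptional block B. Put each w ∈ U into W₁ independently with probability λy_w. The *centers* are the nodes of W = W₀ ∪ W₁.
3. For each w ∈ U, draw Z_w from μ_{\{w\}}. For each r with w ∈ J_r, draw Z_{r,w} from μ_{J_r}, conditioned on Z_{r,w} ∩ N[A_w] = Z_w. These draws are independent for different w and independent of W₁.
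4. For each center w, let cell(w) consist of the nodes of A_w that lie in no A_{w′} with w′ an earlier center. Buy Z_w ∩ (cell(w) ∪ S_w).
5. For each r ∈ X and Q ∈ 𝒬_r, call w ∈ P_r(Q) ∩ W₁ a *witness* if Z_{r,w} contains no node of Q ∖ Γ[w] and no tiny node of Ω_r. If a witness exists, set Z(r, Q) = Z_{r,w} for the first witness w. Otherwise buy Ω_r and draw Z(r, Q) afresh from μ_{J_r}.
6. For each block B assigned to (r, Q), buy Z(r, Q) ∩ B.
7. Output all nodes bought.

*Figure 1: The rounding algorithm.*

---

Step 2 is well defined because λy_w ≤ λ/ℓ ≤ 1. By the third constraint of the linear program, Step 3 is well defined and Z_{r,w} has distribution μ_{J_r}.

**Lemma 3.9** The output serves every cluster.

**Proof:** After Step 1, it suffices to consider a regular cluster C. Let B be its block, so that Ĉ ⊆ N[B].

Suppose first that B ⊆ A_w for some center w, and take the first such center. Then Ĉ ⊆ N[A_w], so Z_w contains a node u ∈ Ĉ. By (1), u lies in no A_{w′} with w′ an earlier center. Hence Step 4 buys u.

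Now suppose that there is no such center. By (1), N[B] avoids A_w for every center w. In particular N(B) avoids W₀, so B is not exceptional. Let B be assigned to (r, Q). By (2), some v ∈ J_r lies in N(B), and (1) gives N[B] ⊆ N[A_v] ⊆ R_{J_r}. Hence Z(r, Q) contains a node u ∈ Ĉ.

If u ∈ B, Step 6 buys it. Otherwise u ∈ N(B) ⊆ Ω_r, and Step 5 buys u unless there is a witness. So let w be the first witness. The node u is not tiny because w is a witness, and u ∉ Y₀ because C is regular. Thus u ∈ N(B) ∩ U ⊆ Q. The witness condition now gives u ∈ Γ[w] ⊆ N[A_w]. Since N[B] avoids A_w, we obtain

u ∈ Z_{r,w} ∩ S_w = Z_w ∩ S_w.

So Step 4 buys u. □

**Proof of Theorem 3.5:** We bound the expected number of new nodes bought in each step.

By Lemma 3.7 and (G), Step 1 buys at most ℓκ + O(κ log t) nodes.

There are at most 4tD²κ exceptional blocks. By (2), we may apply (G) with the weights 2y on U, which gives |W₀| = O(κ log t). Hence E|W| = O(λκ). For any fixed W the cells are disjoint, and y(S_w ∖ Y₀) ≤ 2t/ℓ for each center w. So the expected cost of Step 4 is at most κ + O(λκt/ℓ).

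In Step 5, the nodes that Z_{r,w} must avoid have weight at most 1/4 + D/(4D) = 1/2. Thus each w ∈ P_r(Q) is a witness with probability at least λy_w/2. For fixed (r, Q) these events are independent, so the probability of having no witness is at most exp(−λ · y(P_r(Q))/2). By Lemma 3.8, the expected cost of Step 5 is at most |X| · D · D⁻⁴ ≤ κ.

Given that w is the first witness, Z(r, Q) has distribution μ_{J_r} conditioned on an event of probability at least 1/2. Given that there is no witness, it has distribution μ_{J_r}. Therefore Pr[v ∈ Z(r, Q)] ≤ 2y_v for every v. The blocks are disjoint, so Step 6 costs at most 2κ in expectation.

The total is O(ℓ + λt/ℓ + log t) · κ = O(√t log t) · OPT. □

## 4 Graphs with an Excluded Subdivision

In this section we remove the assumption of local separability. A *split* is a partition V = A ∪ S ∪ B with no edge between A and B, such that |S| ≤ h, τ(A) > h and τ(B) > h. An instance with no split is *unbreakable*. We show that every unbreakable instance is handled either by local search or by Theorem 3.5.

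We use three published results.

**Fact 4.1** ([3, Lemma 2.1], with our choice of ρ) The nodes of a K_b-minor-free graph F can be covered by sets V_i of size at most ρ so that every edge lies within some V_i and Σ_i |∂V_i| ≤ |V(F)|/3. Here ∂V_i consists of the nodes of V_i that also lie in another set.

**Fact 4.2** ([23, Section 5]; see also [13]) Let T° be a node set in a graph that has a clique minor with at least 3|T°|/2 branch sets. Suppose that no separation (G₁, G₂) of order less than |T°| has T° ⊆ V(G₁) and a branch set disjoint from V(G₁). Then, for every partition of T° into pairs, there are node-disjoint paths joining the pairs.

For disjoint node sets T and M, a *T–M separator* is a set outside T ∪ M that meets all paths from T to M. It is *important* if it is inclusion-minimal and no separator of at most the same size leaves a strictly larger set, under inclusion, reachable from T.

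**Fact 4.3** ([21, Lemma 3.9]) There are at most 4^h important T–M separators of size at most h.

Put z = t + 2^t b h 4^h.

**Lemma 4.4** Let L be a locally optimal solution of an unbreakable instance on a graph in 𝒢_t. Then |L| ≤ 2 · OPT, or there is a set Λ of at most z nodes such that the subinstance on V ∖ Λ is locally separable.

**Proof:** Let O be an optimal solution.

*The exchange graph.* For each cluster C not served by L ∩ O, take a shortest path from L ∩ Ĉ to O ∩ Ĉ among those with all interior nodes in C. Since C ⊆ Ĉ, its interior avoids L ∪ O. Let F be the graph on (L ∖ O) ∪ (O ∖ L) whose edges join the ends of these paths. The paths are internally disjoint, so F is a minor of G.

Suppose that F has no K_b minor. Apply Fact 4.1 and put I_i = V_i ∖ ∂V_i. All neighbors in F of a node of I_i lie in V_i, so (L ∖ I_i) ∪ (O ∩ V_i) is a solution. Local optimality gives |L ∩ I_i| ≤ |O ∩ V_i|. Summing over i,

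|L ∖ O| ≤ |O ∖ L| + Σ_i |∂V_i| ≤ |O ∖ L| + (|L ∖ O| + |O ∖ L|)/3.

Hence |L| ≤ 2|O|.

We may therefore assume that G has a K_b minor in which every branch set meets L ∪ O. Call A ⊆ V *remote* if N[A] is disjoint from some branch set.

*A remote set A with |N(A)| ≤ h is small.* At least 4h + 1 branch sets avoid N(A). They are pairwise adjacent, and one of them lies in B = V ∖ N[A]. So all of them lie in B, and B contains more than 4h nodes of L ∪ O. By Lemma 3.3, B is not small. Since N(B) ⊆ N(A), this means τ(B) > h. Unbreakability gives τ(A) ≤ h.

Call T ⊆ V *free* if |N(A)| ≥ 2t|A ∩ T| for every remote set A. The empty set is free, and subsets of free sets are free.

*No free set has t nodes.* Suppose that T is free and |T| = t. Delete T, and for each v ∈ T add t − 1 copies of v, each adjacent to N(v) ∖ T. Let T° be the set of copies. At least b − t ≥ 3|T°|/2 branch sets avoid T, and these form a clique minor in the new graph.

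Suppose that a separation (G₁, G₂), with separator S, violates the hypothesis of Fact 4.2. Let T′ consist of the nodes of T that have a copy outside S. Since |S| < t(t − 1), we have T′ ≠ ∅ and |S ∖ T°| < (t − 1)|T′|. In G, the set

A = T′ ∪ (V(G₁) ∖ (S ∪ T°))

is remote and satisfies N(A) ⊆ (S ∖ T°) ∪ T. Thus

|N(A)| < (t − 1)|T′| + t ≤ 2t|T′|,

contrary to the freeness of T.

So Fact 4.2 applies. Pair the copies so that there is one pair for every two nodes of T. The resulting paths form a subdivision of K_t in G, a contradiction.

*Construction of Λ.* Let T be a maximal free set, so |T| < t. Let Λ consist of T and the nodes of all important T′–M separators of size at most h, where T′ ranges over the nonempty subsets of T and M over the branch sets disjoint from T′. By Fact 4.3, |Λ| ≤ z.

Fix v ∉ Λ. The set T is free and T ∪ {v} is not. Hence there is a remote set A containing v such that, with T′ = A ∩ T,

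|N(A)| < 2t(|T′| + 1) ≤ h.

We find a small set A′ ⊇ A with |N(A′) ∖ Λ| < 2t. If T′ = ∅, take A′ = A.

Otherwise let M be a branch set disjoint from N[A], and let A₀ be the union of the components of G[A] that meet T′. Then N(A₀) ⊆ N(A), and freeness gives |N(A₀)| ≥ 2t|T′|. Choose an inclusion-maximal set A₁ ⊇ A₀ subject to the following conditions:

- every component of G[A₁] meets T′;
- N[A₁] is disjoint from M;
- |N(A₁)| ≤ |N(A₀)|.

By maximality, N(A₁) is an important T′–M separator, so N(A₁) ⊆ Λ. The set A′ = A ∪ A₁ is remote, and

N(A′) ⊆ N(A₁) ∪ (N(A) ∖ N(A₀)).

Hence |N(A′)| ≤ |N(A)| ≤ h, so A′ is small. Also,

|N(A′) ∖ Λ| ≤ |N(A)| − |N(A₀)| < 2t.

In either case, A_v = A′ ∖ Λ satisfies Definition 3.4 in the subinstance on V ∖ Λ. □

**Proof of Theorem 2.3:** By Lemma 3.2, it suffices to treat Cluster Cover.

First consider an unbreakable instance. If OPT ≤ z, solve it by enumeration. Otherwise compute a locally optimal solution. Also search all sets of at most z nodes for a set Λ whose removal leaves a locally separable subinstance. If one is found, combine Λ with the output of Theorem 3.5 on that subinstance. Return the smallest solution obtained. By Lemma 4.4, its expected size is O(√t log t) · OPT.

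For a general instance, look for a split. This takes polynomial time: enumerate S and compute min(τ, h + 1) for each component of G − S. By additivity, it is enough to try the sets A that are unions of at most h + 1 components.

If a split exists, buy S and recurse on the subinstances on A and B. Every Ĉ is connected, so it meets S or lies in one of the two sides. The result is therefore a solution.

If any split is made, the recursion ends with disjoint unbreakable subinstances, each of optimum greater than h. Their optima sum to at most OPT. Hence fewer than OPT/h splits are made, and their separators cost at most OPT in total. Adding the costs of the unbreakable subinstances proves the theorem. □

## 5 Hardness Results

The reduction encodes each constraint by exponentially many nodes that all attach to the same small set. This produces very large degrees while keeping the number of disjoint paths between any two nodes small.

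Let q be a prime and let 3 ≤ k ≤ q. The set

𝓗 = {(α + γ, α + 2γ, …, α + kγ) : α, γ ∈ 𝔽_q}

is a subgroup of 𝔽_q^k of size q². Any two coordinates of a uniformly random element of 𝓗 are uniform and independent.

An instance of Max-𝓗 has variables over 𝔽_q, divided into k parts, and a list of constraints. A constraint names one variable from each part and requires their values to lie in a given coset of 𝓗. The *value* of the instance is the largest fraction of constraints satisfied by an assignment. We use the following case of Chan's theorem on pairwise independent subgroups.

**Theorem 5.1** ([4]) For fixed q, k and η > 0, it is NP-hard to distinguish instances of Max-𝓗 of value at least 1 − η from instances of value at most q^{2−k} + η.

Constraints may be repeated. Weights on constraints can be replaced by repetitions with an arbitrarily small change in value.

Let q be a sufficiently large prime, and set

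k = ⌈log₂ q⌉, s = 8q, η = q^{2−k}.

In particular, we may assume k ≥ 16, k/s ≤ 1/20 and η ≤ 1/(10s).

### The Construction

Take an instance with M constraints. Give each variable as many *copies* as it has occurrences. Each part then has M copies, and there are n₀ = kM copies in all.

A *random constraint* is obtained by choosing an original constraint uniformly and replacing each of its variables by an independently and uniformly chosen copy. Draw m = sM random constraints independently. Discard every constraint containing a copy that occurs in more than 2s of the draws. The other constraints are *kept*.

For each copy v and each a ∈ 𝔽_q, create a *label node* (v, a). The *scope* of a constraint on copies v₁, …, v_k consists of their kq label nodes. A set Y of label nodes *supports* the constraint if it contains (v₁, a₁), …, (v_k, a_k) for some satisfying tuple (a₁, …, a_k).

A *blocker* is a subset of the scope whose complement in the scope does not support the constraint. Every constraint has a satisfying tuple, so blockers are nonempty. Moreover,

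> Y supports a constraint if and only if Y meets all its blockers.  (3)

Indeed, a set that misses a blocker cannot support the constraint. Conversely, if Y does not support it, then the part of the scope outside Y is a blocker.

For each kept constraint and each of its blockers, create a *test node* and join it to the nodes of that blocker by edges of delay δ/x. Finally, join a *root* to all label nodes by edges of delay δ.

The resulting network G is connected and bipartite. It has at most 2^{kq}m test nodes, so its size is polynomial for fixed q.

**Lemma 5.2** If t ≥ 16kq² + 2, then G ∈ 𝒢_t.

**Proof:** Let H be the graph on the label nodes in which two nodes are adjacent if they share the scope of a kept constraint. Its maximum degree is less than 2s · kq = 16kq².

Suppose that G contains a subdivision of K_t. Test nodes have degree at most kq < t − 1, so none is a branch node. Hence some label node u is a branch node. On each of the t − 1 paths leaving u, consider the first node after u that is not a test node. These nodes are distinct, and each is the root or a neighbor of u in H. Thus t − 1 ≤ 16kq², a contradiction. □

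The proof also exhibits the structure described in the introduction. A scope and its test nodes form a module of treewidth at most kq, and the modules are attached along cliques of the bounded-degree graph H.

Let σ be the minimum size of a set of label nodes that supports all kept constraints.

**Lemma 5.3** The optima of UBSTP, Dominating Set and Connected Dominating Set on G all lie between σ and σ + 1.

**Proof:** Suppose that Y supports all kept constraints. By (3), every test node has a neighbor in Y. Hence Y is a feasible upgrading set, and Y together with the root is a connected dominating set.

Conversely, a feasible set for any of the three problems contains each test node or one of its neighbors. Remove the root, and replace each chosen test node by a neighbor. The resulting set is no larger and meets all blockers of all kept constraints. By (3), it supports those constraints. □

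### The Gap

**Lemma 5.4** If the original instance has value at least 1 − η, then σ ≤ 2n₀ with probability at least 0.9.

**Proof:** Fix an assignment of value at least 1 − η, and select the corresponding label node for every copy. The expected number of draws that these n₀ nodes fail to support is at most ηm ≤ M/10. With probability at least 0.9 there are at most M such draws. Adding k label nodes for each of them gives a supporting set of size at most n₀ + kM = 2n₀. □

**Lemma 5.5** If the original instance has value at most 2q^{2−k}, then σ > qn₀/128 with probability at least 0.8.

**Proof:** We first show that few constraints are discarded. Condition on one draw and fix one of its copies. The number of other draws containing that copy is binomial with parameters m − 1 and 1/M. Its mean and variance are at most s. By Chebyshev's inequality, it reaches 2s with probability at most 1/s. So each draw is discarded with probability at most k/s ≤ 1/20. By Markov's inequality, with probability at least 0.9,

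> at least m/2 constraints are kept.  (4)

Now fix any set Y of label nodes. Say that Y *cheaply supports* a constraint if it supports it and has at most kq/16 nodes in its scope. Let p be the probability that Y cheaply supports a random constraint.

We decode Y into an assignment of the original instance. Independently for each variable, choose a uniform copy v, and then a uniform value a with (v, a) ∈ Y. If there is no such value, choose one arbitrarily. The variables of a constraint are distinct. Hence a uniform original constraint, together with the chosen copies, is distributed as a random constraint.

If Y cheaply supports this constraint, then the k lists of available values are nonempty and their sizes sum to at most kq/16. By the arithmetic-geometric mean inequality, the product of their sizes is at most (q/16)^k. The decoded values therefore satisfy the constraint with probability at least (16/q)^k. It follows that p(16/q)^k ≤ 2q^{2−k}. Since q ≤ 2^k,

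p ≤ 2q² · 16^{−k} ≤ 2^{−k}.

The draws are independent, so Y cheaply supports at least m/4 of them with probability at most 2^m · 2^{−km/4}. The number of possible sets Y is 2^{qn₀} = 2^{km/8}. Since k ≥ 16, a union bound shows that, with probability at least 1 − 2^{−m},

> no set of label nodes cheaply supports m/4 or more draws.  (5)

With probability at least 0.8, both (4) and (5) hold. Suppose then that Y supports all kept constraints and |Y| ≤ qn₀/128. Each label node lies in the scopes of at most 2s kept constraints. So the sizes of the intersections of Y with these scopes sum to at most

2s|Y| ≤ kqm/64.

At most m/4 of these intersections have more than kq/16 nodes. By (4), Y cheaply supports at least m/4 draws, contradicting (5). □

We can now prove the lower bound.

**Proof of Theorem 2.2:** Given a sufficiently large t, use Bertrand's postulate to choose a prime q = Ω(√(t/log t)) with

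16⌈log₂ q⌉q² + 2 ≤ t.

By Lemma 5.2, the construction always produces a bipartite graph in 𝒢_t.

Suppose that one of the three problems has a randomized polynomial time algorithm with guarantee β ≤ q/768 on these graphs. Given an instance from Theorem 5.1, construct G and run the algorithm three times independently. Accept if some output has at most qn₀/128 nodes.

If the instance has value at least 1 − η, then by Lemmas 5.3 and 5.4, with probability at least 0.9 the optimum is at most 3n₀. In that event, each run returns at most 6βn₀ ≤ qn₀/128 nodes with probability at least 1/2. So we accept with probability at least 0.9 · 7/8 > 2/3.

If the instance has value at most q^{2−k} + η, then by Lemmas 5.3 and 5.5 we accept with probability at most 0.2. Thus Theorem 5.1 implies NP ⊆ BPP. □
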